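# From Causes to Chances

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Probabilistic theories of causation turn numbers into qualitative judgments. They record that one fact raises the probability of another and forget by how much. So it seems obvious that no way leads back from the causes to the chances. I shall argue that, for the theory of Spohn (1990), this impression is mistaken. That theory relativizes each causal judgment twice: to a possible world, and to a descriptive frame, i.e. a finite set of variables. The judgments may change when variables are added or dropped. This may be an embarrassment, but it is also a source of information. Suppose, then, that we are told, for every frame and every world, what causes what. How much do we know about the probabilities?

Typically, everything. Take a countable infinity of binary variables, linearly ordered in time with no last one, and consider the measures that are strictly positive on each frame. Almost every such measure, in the sense of a standard prior and also in the sense of Baire category, has the following properties:

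- No other such measure yields the same causal relations. Finitely many true causal statements already fix the probabilities in a given frame to any desired accuracy.
- The direct causal relations of any *one* variable determine the whole measure up to exactly three parameters, and those of any *two* variables determine it completely.

If there is a last variable, the direct causal relations almost always leave open only the zero and the unit of its conditional probabilities. There is a finite counterpart as well. A strictly positive measure on a finite frame is fixed by the direct causal relations within some finite extension just in case its values are algebraic. For almost every such measure, the number of additional variables required for accuracy $\varepsilon$ is asymptotically $\log_2\log_2(1/\varepsilon)$.

Section 2 sets up the notation and shows that both relativizations are needed. Section 3 describes the measures to which the main results apply. Section 4 overcomes the central difficulty, and Section 5 draws the consequences. Section 6 turns to finite frames.

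Two remarks on scope are in order. First, the recovery of probabilities from qualitative relations is an old theme. Savage (1954) and Suppes and Zanotti (1976) start from comparative orderings. Closer to my topic, Chen, Rubin, and Vitale (1997) show that atomless probability measures with the same independent pairs of events coincide, and Bolker (1966, 1967) determines what is fixed by an ordering of conditional expectations. But in all these results the qualitative relation is given on a whole algebra of events. Spohn's causes and effects are states of single variables, and their circumstances are conjunctions of such states. Nothing is given about any other event, and we shall see that atomlessness is then far from sufficient. The bulk of the work lies in closing this gap.

Secondly, I deal with uniqueness only and offer no axioms for causal relations. Throughout, variables are binary, no two are simultaneous, and causation is probabilistic.

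## 2 Frames, Worlds, and Verdicts

Let $I$ be a non-empty, finite or countable set of variables with values 0 and 1, linearly ordered by temporal precedence $<$. The *worlds* form the set $\Omega=\{0,1\}^I$, and *states* are Borel subsets of $\Omega$. $A_i$ is the state that $i$ takes the value 1, and $\bar A_i$ is its complement. A state does not *involve* $i$ if it is invariant under changing the value of $i$.

A *frame* is a finite subset of $I$. A *cell* over the frame $J$ is a state that fixes the values of just the variables in $J$. The set of these cells is $\Omega_J$, and ${}^\omega J$ is the one containing the world $\omega$. The only cell over $\emptyset$ is $\Omega$. A state is *finitary* if it is a union of cells over some frame. Functions on $\Omega_J$ are also regarded as functions on $\Omega$. I shall picture $\Omega_J$ as a cube: two cells $u,u'$ differing only in $i$ are joined by an *edge* of direction $i$, which is identified with the cell $u\cup u'$ over $J-\{i\}$.

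A *measure*, without qualification, is a probability measure that is positive on every cell. For $l\notin J$, the *table* $P_J(l)$ is the function $x\mapsto P(A_l\mid x)$ on $\Omega_J$. The infinite set $I$ serves only as a stock of variables; causation is always referred to a finite frame. The following restates Definitions 2 and 8 of Spohn (1990).

**Definition 1:** Let $i<j$ belong to the frame $J$, and let $K=\{k\in J\mid k<j,\ k\ne i\}$, $A={}^\omega\{i\}$, and $B={}^\omega\{j\}$. Relative to $J$, $A$ is a *direct cause* of $B$ in $\omega$ iff
$$P(B\mid A\cap{}^\omega K)>P(B\mid \bar A\cap{}^\omega K).$$
It is a *direct counter-cause* iff the reverse inequality holds, and *directly irrelevant* otherwise. Being a *cause* in $\omega$ relative to $J$ is the transitive closure of being a direct cause.

The direct relations can be recorded compactly.

**Definition 2:** For $i\ne j$ and a cell $x$ involving neither, $v_P(i,j\mid x)$ is the sign of the determinant
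$$P(A_i\cap A_j\cap x)\,P(\bar A_i\cap\bar A_j\cap x)-P(A_i\cap\bar A_j\cap x)\,P(\bar A_i\cap A_j\cap x).$$
This sign is a *verdict* of $P$ iff all variables of $x$ precede the later of $i$ and $j$. The verdict is *immediate* iff they precede both. The *role* of a variable $k$ consists of all verdicts $v_P(k,l\mid x)$.

The sign is symmetric in $i$ and $j$ and equals that of $P(A_j\mid A_i\cap x)-P(A_j\mid\bar A_i\cap x)$. So the verdicts amount to the direct causal relations in all frames and worlds, and the role of $k$ amounts to those in which a state of $k$ is one of the two relata.

An immediate verdict concerns the last two variables $i<j$ of a frame, between which nothing can mediate. It is positive iff $A_i$ is a cause of $A_j$ in the appropriate world, and negative iff $A_i$ is a cause of $\bar A_j$ in the appropriate world. Thus each non-zero immediate verdict is equivalent to a statement about causation *simpliciter*. Here it also makes no difference whether one conditionalizes on the past of the cause, like Good (1961), or on the remaining past of the effect, like Spohn.

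I say that certain verdicts of $P$ *entail* a statement about $Q$ if it is true of every measure $Q$ sharing them. Neither relativization alone entails anything about the probability of a simple state:

**Theorem 1:** *Let $I$ be finite or ordered like the natural numbers. Let $P$ be a measure, and choose any $\pi_j\in(0,1)$ for $j\in I$.*

*(a) Some measure $Q$ with $Q(A_j)=\pi_j$ for all $j$ has the direct causal relations of $P$ in all worlds, relative to each finite initial segment of $I$.*

*(b) For each world $\omega$, some such $Q$ has the direct causal relations of $P$ in $\omega$, relative to all frames.*

*Proof:* Suppose $Q$ is already defined on the set $J$ of predecessors of $j$. Put $Q_J(j)=\pi_j+\varepsilon(h-E_Qh)$, where $\varepsilon>0$ is small enough to keep the values in $(0,1)$. For (a), take $h=P_J(j)$.

For (b), choose $h$ on $\Omega_J$ such that $E_Q(h\mid{}^\omega K)=P(A_j\mid{}^\omega K)$ for all $K\subseteq J$. This is possible because the indicators of the cells ${}^\omega K$ are linearly independent and $Q$ is positive on $\Omega_J$. The direct causal relations in $\omega$ are decided by comparing the probabilities of $A_j$ given ${}^\omega(K\cup\{i\})$ and given ${}^\omega K$, and all these comparisons are preserved. ∎

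## 3 Rich Measures

Even both relativizations together may tell us little. Choose the bias of a coin from any non-degenerate distribution on $(0,1)$ and toss it forever. Given any cell, the covariance of two further tosses is the posterior variance of the bias. Hence all verdicts are positive, whatever the distribution of the bias.

The trouble with this process is that all its variables respond to the others in the same way. The following condition demands variety instead. From now until Section 6, $I$ is infinite.

**Definition 3:** If $I$ has no last variable, $l$ is *available* for the frame $J$ iff it is later than all members of $J$. If $I$ has a last variable, every $l\notin J$ is available. A measure $P$ is *rich* iff

(a) $P$ is atomless, i.e. each single world has probability 0, and

(b) for each frame $J$, the functions $aP_J(l)+b$, with $l$ available, $a>0$, and $b$ real, are dense in $\mathbb R^{\Omega_J}$.

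$P$ is *tie-free* iff none of the signs $v_P(i,j\mid x)$ is 0.

Clause (b) says that every pattern of dependence on $J$ is approximately exemplified, however faintly. If it holds for $J$, it holds for each subframe of $J$, as is seen by taking conditional expectations.

Richness does not require a dense causal net. Let $I$ be the natural numbers, and write $X_i=\pm1$ according as $i$ takes the value 1 or 0. Start with any measure on the first few variables. Let the expectation of each further $X_l$, given its past, be of the form
$$X_iX_j/2\qquad\text{or}\qquad aX_i+bX_j,$$
where $i,j<l$ and $a,b$ are rationals with $|a|+|b|\le 1/2$. Use each such rule infinitely often. Clause (a) holds because the new conditional probabilities lie in $[1/4,3/4]$. For a finite initial segment $J$ containing the first few variables, consider the positive rational multiples of the functions $E(X_l\mid J)$, $l\notin J$. They include the $X_i$ with $i\in J$, and they are closed under multiplication by these $X_i$ and under rational linear combination. So they include all rational-valued functions on $\Omega_J$, and (b) holds. Thus every measure on a finite frame has a rich continuation in which each new variable depends directly on at most two others.

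Nor does richness require contrivance. Enumerate $I$ as $i_1,i_2,\dots$, without regard to time. A measure is specified by the numbers $U_x=P(A_{i_{n+1}}\mid x)$, where $n\ge0$ and $x$ is a cell over $\{i_1,\dots,i_n\}$. These numbers range freely over $(0,1)$. Give the set of measures the resulting product topology, and let the *random measure* be obtained by drawing all $U_x$ independently and uniformly.¹

**Theorem 2:** *The random measure is almost surely rich and tie-free, and the rich, tie-free measures form a comeagre set. If $I$ has a last variable $k$, both claims remain true when the restriction to $I-\{k\}$ is also required to be rich.*

*Proof:* The expected sum of $P(x)^2$ over the cells over $\{i_1,\dots,i_n\}$ is $(2/3)^n$. So $P$ is almost surely atomless, and then so is its restriction to $I-\{k\}$. Each determinant of Definition 2 is a non-zero polynomial in finitely many $U_x$. So $P$ is almost surely tie-free.

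For clause (b), it suffices to fix a frame $J$ and an infinite $L\subseteq I-J$, and to show that the functions $aP_J(l)+b$ with $l\in L$ and $a>0$ are almost surely dense. Enlarging $J$ and removing finitely many members of $L$, we may assume that $J=\{i_1,\dots,i_r\}$.

Fix $x\in\Omega_J$, let $y$ range over the cells over $\{i_{r+1},\dots,i_{r+n}\}$, and put
$$W_n(x)=(3/2)^n\sum_yP(y\mid x)^2,\qquad V_n(x)=(9/4)^n\sum_yP(y\mid x)^4 .$$
Then $EV_n(x)=(9/4)^n(2/5)^n=(9/10)^n$, so that $V_n(x)\to0$ almost surely. Moreover,
$$W_{n+1}(x)-W_n(x)=(3/2)^n\sum_yP(y\mid x)^2\,\xi_y,\qquad \xi_y=\tfrac32\big(U_{x\cap y}^2+(1-U_{x\cap y})^2\big)-1 .$$
The $\xi_y$ are independent of each other and of the earlier draws, have mean 0, and are bounded by 1 in absolute value. Hence $W_n(x)$ is a martingale whose increments have second moments at most $(9/10)^n$. It converges almost surely and in $L^2$ to some $W(x)$ with mean 1.

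Splitting at the first draw gives $W(x)=\frac32\big(U_x^2W'+(1-U_x)^2W''\big)$, where $W'$ and $W''$ are independent copies of $W(x)$. So the probability $q$ that $W(x)=0$ satisfies $q=q^2$. As the mean is 1, $q=0$.

Now, for $l=i_{r+n+1}$,
$$(3/2)^{n/2}\big(P(A_l\mid x)-\tfrac12\big)=(3/2)^{n/2}\sum_yP(y\mid x)\big(U_{x\cap y}-\tfrac12\big).\tag{1}$$
Conditionally on the draws for the first $r+n$ variables, all these summands, for all $x$, are independent. For given $x$, their variances add up to $W_n(x)/12$, and their fourth moments to at most $V_n(x)$. By Lyapunov's central limit theorem, the conditional distribution of the vector (1), indexed by $x\in\Omega_J$, almost surely converges to a product of normal distributions with the positive variances $W(x)/12$.

Therefore, for each open ball in $\mathbb R^{\Omega_J}$, the conditional probabilities that (1) lies in the ball almost surely have a divergent sum over $l\in L$. By Lévy's conditional Borel–Cantelli lemma, the ball is almost surely hit for some $l\in L$. Countably many balls suffice for density.

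As to category, each of the following conditions defines an open set of measures: that all cells over some frame have probability less than $1/m$; that a given determinant is non-zero; and that some $aP_J(l)+b$ with $l\in L$, $a>0$ lies in a given open ball. The second set is dense because the determinant is a non-zero polynomial. The other two are dense because a basic open set constrains only finitely many $U_x$, so that the tables of all variables far enough along the enumeration may be chosen at will. The intersection of countably many of these sets consists of measures of the required kind. ∎

Under the random measure, the tables $P_J(i_n)$ almost surely tend to the constant $1/2$ for each fixed $J$, since the variances of their entries decrease geometrically. So we cannot hope that the remote variables will serve as approximate copies of a given complex state. We need a different way of getting at such states.

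¹ This prior goes back to Dubins and Freedman (1967). The martingale in the proof is the familiar one for multiplicative cascades; cf. Kahane and Peyrière (1976).

## 4 The Difficulty with Complex States

Suppose that $Q$ shares the verdicts of $P$. Then the tables $Q_J(l)$ are just as unknown as the restriction of $Q$ to $J$. Each further variable that we consult brings along a further unknown table, which might compensate for any change in the probabilities we are after. These tables must be eliminated. The idea is to consult many variables whose tables surround the indicator of a complex state, and to average.

For a variable $k$ and a cell $x$ not involving it, put
$$\Delta^P_{k,x}h=E_P(h\mid A_k\cap x)-E_P(h\mid\bar A_k\cap x).$$
This is linear in $h$ and vanishes on constants. I write $\Delta^P_{k,x}S$ when $h$ is the indicator $1_S$ of a state $S$. A *test* in the frame $K$ is a pair $t=(k,x)$, where $k\in K$ and $x$ is a cell over a subset of $K-\{k\}$. For each $l\notin K$ we then have
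$$v_P(k,l\mid x)=\operatorname{sgn}\Delta^P_tA_l=\operatorname{sgn}\Delta^P_tP_K(l).\tag{2}$$

The first step is auxiliary. It shows how strict inequalities can do the work of equations.²

**Theorem 3:** *Let $P$ be rich, $h$ a function on $\Omega_K$, and $Y,Z$ sets of tests in $K$. Suppose that $\Delta_t^Ph\ne0$ for $t\in Y$, that $\Delta^P_th=0$ for $t\in Z$, and that the $\Delta^P_t$, $t\in Z$, are linearly independent on $\mathbb R^{\Omega_K}$. Then there is a finite set $L$ of variables available for $K$ such that the signs $v_P(k,l\mid x)$, for $(k,x)\in Y\cup Z$ and $l\in L$, are non-zero, and every measure $Q$ sharing them satisfies:*

*(a) the $\Delta^Q_t$, $t\in Z$, are linearly independent on $\mathbb R^{\Omega_K}$;*

*(b) some $h'$ on $\Omega_K$ has $\operatorname{sgn}\Delta^Q_th'=\operatorname{sgn}\Delta^P_th$ for all $t\in Y\cup Z$.*

*Proof:* For $s\in\{-1,1\}^Z$, let $O_s$ be the set of all $f$ such that $\Delta^P_tf$ has the sign $s_t$ for $t\in Z$ and the sign of $\Delta^P_th$ for $t\in Y$. This set is open and invariant under $f\mapsto af+b$, $a>0$. By linear independence there is a $g$ with $\Delta_t^Pg=s_t$ for all $t\in Z$, and $h+\varepsilon g\in O_s$ for small $\varepsilon>0$. By richness, $O_s$ therefore contains the table $P_K(l_s)$ of an available variable. Let $L$ consist of the $l_s$.

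Let $Q$ share the signs in question, and put $f_s=Q_K(l_s)$. By (2), the vector $(\Delta^Q_tf_s)_{t\in Z}$ lies in the open orthant with sign pattern $s$. Hence each non-zero linear form on $\mathbb R^Z$ is negative on one of these vectors. So they span $\mathbb R^Z$, which gives (a). By the separation theorem, some convex combination of them is 0. The same convex combination of the $f_s$ retains the signs for $t\in Y$, and this gives (b). ∎

Call $k$ *eligible* if it is the last variable of $I$ or if $I$ has no last variable. The central result is that the relevance of a variable to a complex state follows from finitely many causal relations between simple ones.

**Theorem 4:** *Let $P$ be rich, $S$ finitary, $x$ a cell not involving $k$, and $\Delta^P_{k,x}S>0$.*

*(a) If $I$ has no last variable and $x=\Omega$, then finitely many non-zero immediate verdicts of $P$ entail $\Delta^Q_{k,x}S>0$.*

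*(b) If $P$ is tie-free, $k$ is eligible, and $S$ does not involve $k$, then finitely many verdicts in the role of $k$ entail $\Delta^Q_{k,x}S>0$.*

*Proof:* Let $J_0$ be a frame containing $k$ and all variables involved in $S$ or $x$. For each $\delta>0$ there is a frame $D$, disjoint from $J_0$, all of whose cells have probability less than $\delta$. Otherwise König's lemma would give an assignment to $I-J_0$ of probability at least $\delta$, and one of its finitely many completions would be an atom. By enlarging $D$, we may assume that $|D|\ge2$ and, if $I$ has no last variable, that the last member of $D$ is later than all of $J_0$.

For $y\in\Omega_D$, let $y^*$ be the cell that differs from $y$ in every variable of $D$, and put
$$S_y=(S\cup y)-y^*.\tag{3}$$
Choose $\delta$ so small that $\Delta^P_{k,x}S_y>0$ for all $y$. A world in $S$ belongs to all but one of the $S_y$, and any other world belongs to exactly one. Hence $\sum_y1_{S_y}=(2^{|D|}-2)1_S+1$, and for every $Q$
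$$\sum_y\Delta^Q_{k,x}S_y=(2^{|D|}-2)\,\Delta^Q_{k,x}S .$$
It is therefore enough to fix $T=S_y$ and to find finitely many verdicts entailing $\Delta^Q_{k,x}T>0$.

In case (a), let $J=J_0\cup D$, and choose a variable $m$ later than $J$ whose table $P_J(m)$ is injective. Richness provides one. In case (b), let $J=(J_0\cup D)-\{k\}$ and $m=k$. In both cases let $K=J\cup\{m\}$.

The point of (3) is that $T$ and its complement are connected subsets of the cube $\Omega_J$. Indeed, from any vertex in $T$ we can move the variables of $D$ one by one to their values in $y$ without leaving $T$, and the face $y$ is connected and contained in $T$. The same argument applies to the complement and the face $y^*$.

Let $e=u\cup u'$ be an edge of $\Omega_J$ with direction $i$ and $u\subseteq A_i$. Under any measure, a function $f$ on $\Omega_J$ satisfies
$$\Delta_{m,e}f=\big(f(u)-f(u')\big)\,\Delta_{m,e}A_i.\tag{4}$$
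Under $P$ the last factor is non-zero: in case (a) by the choice of $m$, and in case (b) because $P$ is tie-free.

Choose spanning trees of $T$ and of its complement. Let $Z$ consist of the tests $(m,u)$ for all $u\in\Omega_J$ and the tests $(m,e)$ for all edges $e$ of the two trees. There are $2^{|K|}-2$ of them. Under any measure, their functionals vanish on the two-dimensional space $H$ spanned by $1$ and $1_T$. Under $P$ their common kernel is exactly $H$: the tests $(m,u)$ force a function not to depend on $m$, and by (4) the others then force it to be constant on each tree. So the $\Delta^P_t$, $t\in Z$, are linearly independent.

Next let $i$ be the last member of $D$. Some edge $e_0$ of direction $i$ joins $T$ to its complement, namely the one at any vertex in $S\cap y^*$. Apply Theorem 3 to $h=1_T$, $Z$, and $Y=\{(k,x),(m,e_0)\}$. To the signs it supplies, add $v_P(m,i\mid e_0)$.

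All these signs are non-zero verdicts of the required kind. In case (a), $i$ is last in $J$ and $i<m<l$ for all $l\in L$, so they are immediate. In case (b), each has $k$ as one of its two variables. They are verdicts because either $k$ is last in $I$, or $i$ is last in $K$ and every $l\in L$ is later still.

Let $Q$ share them. By Theorem 3(a), the common kernel of the $\Delta^Q_t$, $t\in Z$, has dimension 2, so it is $H$. Thus the function $h'$ of Theorem 3(b) has the form $a1_T+b$. The test $(m,e_0)$, together with (4) and the shared verdict $v_P(m,i\mid e_0)$, shows that $a>0$. The test $(k,x)$ then gives $\Delta^Q_{k,x}T>0$. ∎

Once complex states are within reach, the passage from signs to numbers is the classical argument by equal subdivision. I include it in the form needed.

**Theorem 5:** *Let $\lambda,\lambda'$ be finite signed measures of total mass 0 on a countable power of $\{0,1\}$, with $\lambda$ atomless and non-zero. Suppose that $\lambda(S)>0$ implies $\lambda'(S)\ge0$ for finitary $S$. Then $\lambda'=c\lambda$ for some $c\ge0$.*

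*Proof:* Finitary states approximate all states with respect to $|\lambda|+|\lambda'|$, so the implication holds for all states. By complementation, $\lambda(S)<0$ implies $\lambda'(S)\le0$.

Let $H^+,H^-$ be a Hahn decomposition for $\lambda$. Take $S\subseteq H^+$ and $T\subseteq H^-$ with $\lambda(S)=s>0$ and $\lambda(T)=-t<0$. As $\lambda$ is atomless, we can split $S$ into $p$ parts and $T$ into $q$ parts of equal $\lambda$-value. Apply the two implications to each union of a part of $S$ with a part of $T$, and sum. It follows that $q\lambda'(S)+p\lambda'(T)$ is non-negative if $p/q<s/t$ and non-positive if $p/q>s/t$.

Letting $p/q$ tend to $s/t$ from both sides yields $\lambda'(S)/\lambda(S)=\lambda'(T)/\lambda(T)$. So this ratio is one constant $c\ge0$ for all non-null subsets of $H^+$ and $H^-$. The null subsets are covered by taking complements within $H^+$ and $H^-$. ∎

² A related fact is familiar from oriented matroids, where the full-dimensional regions determine all other faces; cf. Björner et al. (1999).

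## 5 Chances

We can now answer the opening question. The answer can be stated in terms of causation alone, without any mention of directness or irrelevance.

**Theorem 6:** *Let $I$ have no last variable, and let $P$ be rich. For each frame $J$ and each $\varepsilon>0$ there are finitely many statements of the form "$A$ is a cause of $B$ in $\omega$ relative to $K$", all true under $P$, such that every measure $Q$ making them true satisfies $|Q(x)-P(x)|<\varepsilon$ for all $x\in\Omega_J$. In particular, no other measure has the causal relations of $P$ in all frames and worlds.*

*Proof:* Each non-zero immediate verdict is equivalent to a statement of that form. Enumerate these verdicts. If the claim fails, then for each $n$ some $Q_n$ shares the first $n$ of them and differs from $P$ by at least $\varepsilon$ on a cell over $J$.

Fix a variable $k$. Pass to a subsequence along which $Q_n(A_k)$ converges and $Q_n(\cdot\mid A_k)$ and $Q_n(\cdot\mid\bar A_k)$ converge on all cells. The latter limits extend to probability measures $Q^1$ and $Q^0$, and $Q_n$ converges to a mixture $Q^*$ of the two. These limits need not be positive on all cells.

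Put $\lambda=P(\cdot\mid A_k)-P(\cdot\mid\bar A_k)$ and $\lambda'=Q^1-Q^0$. By Theorem 4(a), $\lambda(S)>0$ implies $\lambda'(S)\ge0$ for finitary $S$. So $\lambda'=c\lambda$ by Theorem 5. Since $\lambda(A_k)=\lambda'(A_k)=1$, we have $c=1$. Restriction to $A_k$ and to $\bar A_k$ now gives $Q^1=P(\cdot\mid A_k)$ and $Q^0=P(\cdot\mid\bar A_k)$. Thus $Q^*$ has a density with respect to $P$ which depends on $k$ alone.

Along a further subsequence, the same argument applies to a second variable $k'$. As all four cells over $\{k,k'\}$ have positive probability, the density is constant. Hence $Q^*=P$, contrary to the choice of the $Q_n$. ∎

Theorem 6 draws on causal relations throughout the process. If direct causal relations are given, a small part of them is enough. For a variable $k$ and a state $S$ not involving $k$, write $P^k(S)$ for the column vector with the entries $P(S\cap A_k)$ and $P(S\cap\bar A_k)$, indexed by 1 and 0.

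**Theorem 7:** *Let $P$ be rich and tie-free, and let $k$ be eligible. A measure $Q$ gives $k$ the same role as $P$ iff there is a real $2\times2$ matrix $M$ with positive determinant such that $Q^k(S)=MP^k(S)$ for all states $S$ not involving $k$.*

*Proof:* $v_P(k,l\mid x)$ is the sign of the determinant with the columns $P^k(A_l\cap x)$ and $P^k(\bar A_l\cap x)$. This proves the "if" direction.

Conversely, let $Q$ give $k$ the same role, and consider only states not involving $k$. For each cell $x$, the signed measure $\Delta^P_{k,x}$ is atomless, and it is non-zero because $P$ is tie-free. By Theorems 4(b) and 5,
$$\Delta^Q_{k,x}=c_x\,\Delta^P_{k,x},\tag{5}$$
where $c_x>0$ because Theorem 4 yields strict inequalities.

Take $i\ne k$, and let $x$ be $A_i$ or $\bar A_i$. For $S\subseteq x$,
$$\Delta^Q_{k,\Omega}S=\frac{Q(S\cap A_k)}{Q(A_k)}-\frac{Q(S\cap\bar A_k)}{Q(\bar A_k)},\qquad
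\Delta^Q_{k,x}S=\frac{Q(S\cap A_k)}{Q(x\cap A_k)}-\frac{Q(S\cap\bar A_k)}{Q(x\cap\bar A_k)} .$$
These are two linear forms in $Q^k(S)$. They are proportional only if $\Delta^Q_{k,\Omega}x=0$, which is excluded by (5) and the absence of ties. By (5), both quantities are also linear forms in $P^k(S)$. Solving for $Q^k(S)$, we obtain a matrix $M_x$ with $Q^k(S)=M_xP^k(S)$ for all $S\subseteq x$.

Let $y$ be $A_j$ or $\bar A_j$ for a third variable $j$, and let $l$ be a fourth. $M_x$ and $M_y$ agree on $P^k(A_l\cap x\cap y)$ and $P^k(\bar A_l\cap x\cap y)$, and these vectors are linearly independent since $v_P(k,l\mid x\cap y)\ne0$. So $M_x=M_y$. Hence $M_{A_i}=M_{\bar A_i}$, and by additivity this one matrix serves for all $S$. Its determinant is positive because $P$ and $Q$ share a non-zero verdict. ∎

One of the four entries of $M$ is fixed by normalization. The other three are really free, for every non-negative matrix with positive determinant yields a measure after rescaling.

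The transformations that appear here are well known. Put $u(S)=P(A_k\mid S)$. Then Theorem 7 says that, for suitable constants with $ad-bc>0$,
$$Q(S)=P(S)\,\big(c\,u(S)+d\big),\qquad Q(A_k\mid S)=\frac{a\,u(S)+b}{c\,u(S)+d}.$$
This is the indeterminacy that Bolker (1966, 1967) found in Jeffrey's logic of decision, with $u$ in the place of desirability. Bolker, however, is given the comparison of $u(S)$ with $u(T)$ for all non-null events $S$ and $T$. The role of $k$ only ever compares the two halves into which one variable divides a cell. By Theorems 2 and 7, these few comparisons almost always determine all the others.

A second variable removes the indeterminacy.

**Theorem 8:** *Let $P$ be rich and tie-free.*

*(a) If $I$ has no last variable and a measure $Q$ gives two distinct variables the same roles as $P$, then $Q=P$.*

*(b) Let $k$ be the last variable of $I$, and let the restriction of $P$ to $I-\{k\}$ be rich as well. A measure $Q$ shares all verdicts of $P$ iff it agrees with $P$ on $I-\{k\}$ and there are $a>0$ and $b$ such that $Q(A_k\mid x)=aP(A_k\mid x)+b$ for all cells $x$ not involving $k$.*

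*Proof:* Let $k\ne k'$, and let $z_{rs}$ be the cell in which $k$ has the value $r$ and $k'$ the value $s$. On the states involving neither variable, put $\mu_{rs}(S)=P(S\cap z_{rs})$. These four set functions are linearly independent. For if $\sum c_{rs}\mu_{rs}=0$, the linear form $f\mapsto\sum c_{rs}P(z_{rs})f(z_{rs})$ vanishes on the constants and on all tables $P_{\{k,k'\}}(l)$. By richness it is zero.

(a) Theorem 7 provides matrices $M$ and $M'$ for the two variables $k$ and $k'$. Computing $Q(S\cap z_{rs})$ from each of them gives
$$\sum_{r'}M_{rr'}\,\mu_{r's}=\sum_{s'}M'_{ss'}\,\mu_{rs'}\qquad\text{for all }r,s.$$
Comparing coefficients, we find that $M$ is diagonal and that $M_{rr}=M'_{ss}$ for all $r,s$. So $M$ is a multiple of the identity, and normalization gives $Q=P$.

(b) The "if" direction is clear, since $k$ never occurs in the conditioning cell of a verdict. For the converse, let $M$ be the matrix for $k$, with column sums $c_1$ and $c_0$. Choose $k'$ eligible in $I-\{k\}$, and let $M'$ be the matrix that Theorem 7 provides for the restrictions of $P$ and $Q$. Then
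$$\sum_rc_r\,\mu_{rs}=\sum_{r,s'}M'_{ss'}\,\mu_{rs'}\qquad\text{for both }s.$$
Hence $c_1=c_0$, and normalization makes both equal to 1. So $Q$ agrees with $P$ on $I-\{k\}$, and
$$Q(A_k\mid x)=(M_{11}-M_{10})\,P(A_k\mid x)+M_{10},$$
where $M_{11}-M_{10}=\det M>0$. ∎

In particular, if time is ordered like the natural numbers, then the direct effects of the first two variables almost always determine the probability of every state, however remote. Together with Theorem 2, Theorem 8 settles the question for almost every measure and every countably infinite linear time order.

## 6 Finite Frames

Spohn is wary of a frame containing all variables whatsoever, and one may be wary even of an infinite stock of them. So let us ask what finitely many variables can achieve when we are free to design them. Here verdicts of irrelevance will be put to use.

**Definition 4:** Let $P$ be a measure on a finite, non-empty set $F$ of variables. An *extension* of $P$ is a measure on $F$ together with finitely many later variables which agrees with $P$ on $F$. It *fixes $P$ within $\varepsilon$* iff its verdicts entail $|Q(x)-P(x)|\le\varepsilon$ for all $x\in\Omega_F$. It fixes $P$ *exactly* iff this holds for $\varepsilon=0$.

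One observation will be used repeatedly. Suppose that the table of a variable over its whole past is constant on a connected set of cells. Then the verdicts along the edges of that set are 0, so the table is constant there under every measure sharing the verdicts. In particular, call a variable a *coin* if it is independent of its past. The verdicts entail that a coin is a coin, though perhaps one with another bias.

The auxiliary result below adapts the old idea that one state is more probable than another if it is better to bet on it.

**Theorem 9:** *Let $P$ be a measure on finitely many variables, and let $(S_1,T_1),\dots,(S_r,T_r)$ be pairs of states. There is an extension by $\lceil\log_2r\rceil+4$ variables whose verdicts entail that $Q(S_t)-Q(T_t)$ has the sign of $P(S_t)-P(T_t)$ for each $t$.*

*Proof:* Add as fair coins a set $R$ of $\lceil\log_2r\rceil$ variables, a variable $i$, and a set $D$ of two variables. Assign an index $t(z)$ to each $z\in\Omega_R$ so that all indices occur, and put
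$$S=\bigcup_{z\in\Omega_R}z\cap\big((A_i\cap S_{t(z)})\cup(\bar A_i\cap T_{t(z)})\big).$$
Form $S_y$ as in (3) for some $y\in\Omega_D$. Finally, add a variable $j$ whose table is $2/3$ on $S_y$ and $1/3$ elsewhere.

Let $Q$ share the verdicts. Since $S_y$ and its complement are connected, the table of $j$ under $Q$ has constant values $\beta$ on $S_y$ and $\alpha$ elsewhere. The verdict for an edge between the two sets gives $\beta>\alpha$. As the coins remain coins,
$$Q(A_j\mid A_i\cap z)-Q(A_j\mid\bar A_i\cap z)=(\beta-\alpha)\big(1-Q(y\cup y^*)\big)\big(Q(S_{t(z)})-Q(T_{t(z)})\big).$$
The first two factors are positive. So the verdict $v_Q(i,j\mid z)$ is the sign of the third, and the same holds for the extension itself. ∎

**Theorem 10:** *Let $P$ be a measure on a finite, non-empty set $F$ of variables.*

*(a) Some extension fixes $P$ exactly iff all $P(x)$, $x\in\Omega_F$, are algebraic numbers.*

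*(b) For each $m\ge1$, some extension by $m+5+\lceil\log_2(m+1+2^{|F|+1})\rceil$ variables fixes $P$ within $1/(2^{2^m}-1)$.*

*(c) Let $n(\varepsilon)$ be the least number of additional variables in an extension fixing $P$ within $\varepsilon$. For Lebesgue-almost every $P$, the ratio $n(\varepsilon)/\log_2\log_2(1/\varepsilon)$ tends to 1 as $\varepsilon\to0$.*

*Proof:* (a) Sharing the verdicts of a given extension is a finite system of polynomial equations and inequalities with integer coefficients. By Tarski (1951), such a system has a solution in the real algebraic numbers if it has a real solution. This proves necessity.

For sufficiency, treat each $x\in\Omega_F$ as follows. The odds $P(x)/(1-P(x))$ are algebraic. So they are singled out among the reals by the signs of three integer polynomials, namely their minimal polynomial and two linear ones. Let $N$ exceed the absolute values of all the coefficients, and let it exceed the degrees by at least 2. Add $N$ coins, each taking the value 1 with probability $P(x)$.

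Comparisons of the kind provided by Theorem 9 entail that each of these coins takes the value 1 with probability $q=Q(x)$. Write $o=q/(1-q)$. A cell over the coins with exactly $s$ ones then has probability $(1-q)^No^s$, and for $1\le s<N$ there are at least $N$ such cells. Hence, for each of the three polynomials $f$, there are states $S,T$, depending only on $f$, with
$$Q(S)-Q(T)=(1-q)^N\,o\,f(o).$$
Apply Theorem 9 to all these comparisons together. The signs of the $f(o)$ are then entailed, and so is $Q(x)=P(x)$.

(b) Add one coin with odds $o=2$ and $m$ coins with odds $o_s=2^{2^s}$, $s=0,\dots,m-1$. These odds are the only positive solution of the $m+1$ equations
$$o\,o_0=o+o_0,\qquad o_s=o\,o_0\cdots o_{s-1}\quad(s=0,\dots,m-1),$$
where the case $s=0$ reads $o_0=o$. For coins, each of these equations says that two states are equally probable. The first compares two ones with exactly one 1 on the first two coins. The others compare the cells $0\cdots01$ and $1\cdots10$ over the first $s+2$ coins.

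Given these odds, the cells over the last $m$ coins have the probabilities $2^t/N$, where $t=0,\dots,2^m-1$ and $N=2^{2^m}-1$. So every multiple of $1/N$ in $[0,1]$ is the probability of a state of these coins. Two more comparisons for each $x\in\Omega_F$ enclose its probability between consecutive multiples. Now apply Theorem 9 with $r=m+1+2^{|F|+1}$.

(c) The upper bound follows from (b). For the lower bound I use the fact that $s$ real polynomials of degree at most $d$ in $p$ unknowns, where $s\ge p\ge2$, realize at most $(50ds/p)^p$ sign patterns (Matoušek 2002, Theorem 6.2.1). With $n$ variables in all, the verdicts are the signs of at most $n^23^n$ quadratic polynomials in $2^n$ unknowns. So for large $n$ there are at most $2^{n2^n}$ systems of verdicts.

Choose one measure for each realizable system, and put $\varepsilon_n=2^{-2n2^n}$. If an extension with $n$ variables in all fixes $P$ within $\varepsilon_n$, then $P$ is within $\varepsilon_n$ of the restriction of one of the chosen measures. These $P$ therefore lie in a set of Lebesgue measure $O(2^{n2^n}\varepsilon_n)=O(2^{-n2^n})$. By the Borel–Cantelli lemma, almost every $P$ has an $n_0$ such that for no $n\ge n_0$ is $P$ fixed within $\varepsilon_n$ by an extension with $n$ variables in all.

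Adding variables never spoils an accuracy already achieved. So if such a $P$ is fixed within $\varepsilon\le\varepsilon_{n_0}$ with $n$ variables in all, then $n>n_0$ and $\varepsilon>\varepsilon_n$. The latter means that $\log_2\log_2(1/\varepsilon)<n+\log_2(2n)$. Since $|F|$ is fixed, the claim follows. ∎

For instance, the direct causal relations among a given variable and nineteen suitable others fix its probability within $10^{-300}$. That qualitative statements can force irrational probabilities is known; Ibeling, Icard, Mierzewski, and Mossé (2023) study this phenomenon and the complexity of languages for independence and confirmation. Those languages, however, have Boolean combinations of events and equality of probabilities among their primitives. Theorems 9 and 10 manage without either.

Several questions remain open. I have given no bound on the number of statements needed in Theorem 6, and the rate of Theorem 10 concerns designed extensions only. Richness is a sufficient condition, and I have not determined which other measures are fixed by their causal relations; Markov chains of finite order, for instance, are never rich. Nor have I considered the deterministic version of the theory.

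Still, the results bear on how the theory is to be understood. Spohn proposes to begin with subjective probability, to explicate causation in its terms, and then to objectivize both. One might have hoped that causation would be the easier half of that task, so that two subjects could agree on what causes what while keeping their different degrees of belief. Theorem 1 shows that they can, as long as the agreement is confined to one frame or to one world. If it extends to all frames and worlds, if time has no end, and if the measure of one of them is rich, then they agree on every probability.
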